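# On the Limits of Wavelet Block Thresholding under the $\mathbb L^p$ Risk: An Arithmetic Obstruction to Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic deconvolution in white noise under the $\mathbb L^p$ risk, $1<p<\infty$, for kernels whose inverse Fourier coefficients grow polynomially in quadratic mean over dyadic octaves. We characterize the kernels for which some estimator adapts without logarithmic loss over the regular zone of Besov balls. Global wavelet thresholding succeeds whenever any estimator does. For $p>2$ the answer depends on the arithmetic of the most attenuated frequencies: for each $q\in[2,\infty]$ there is a kernel for which adaptation is free exactly when $p\le q$, and all these kernels have the same singular values. We also determine every function of $p$ that can occur as the exponent of the logarithmic loss. Finally, a keep-or-kill rule based on $l_p$ norms of blocks can both avoid the logarithm and dominate hard thresholding in the maxiset sense if and only if $p\ge2$ and the kernel satisfies a local form of our condition.

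**Key Words:** Maxiset, adaptive estimation, block thresholding, deconvolution, lower bounds, $\Lambda(p)$ sets.

**AMS subject classification:** Primary: 62G05; Secondary: 62C20, 43A46.

## 1 Motivation

Consider the observation of
$$dY(x)=(f\star g)(x)\,dx+n^{-1/2}dB(x),\qquad x\in[0,1],\tag{1.1}$$
where $B$ is a Brownian motion and $f,g$ are real and 1-periodic. The kernel $g\in\mathbb L^2$ is known, and its Fourier coefficients $g_m$ never vanish. Put $b_m=1/|g_m|$ and call $O_j=\{2^{j-1},\dots,2^j-1\}$ the $j$-th octave. We assume throughout that, for some $\delta>1/2$,
$$2^{-j}\sum_{m\in O_j}b_m^2\asymp2^{2\delta j},\qquad j\ge1.\tag{1.2}$$

Under an averaged condition of this kind, Johnstone et al. (2004) showed that hard thresholding has $\mathbb L^p$ risk $O((\ln n/n)^{sp/(2s+2\delta+1)})$ over Besov balls $B^s_{\pi,r}(R)$ of the regular zone $\pi\ge p$. See Kulik et al. (2015) for extensions. Thresholding by blocks is a way of removing the logarithm (Kerkyacharian et al. (1996), Cai (1999)).

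Chesneau (2006) obtained two conclusions for the BlockShrink procedure, whose blocks have length $(\ln n)^{p/2}$. It has no logarithmic loss on the regular zone, and for $p\ge2$ its maxisets contain those of hard thresholding. Both rest on a concentration assumption, which he checks in the model (1.1) under the pointwise condition
$$|g_m|\asymp|m|^{-\delta}.\tag{1.3}$$
For quadratic risk, related adaptive results are in Cavalier and Tsybakov (2002), Pensky and Sapatinas (2009) and Johnstone and Paul (2013).

We determine how far these two conclusions extend from (1.3) towards (1.2).

Firstly, we allow the block lengths and thresholds to depend freely on $n$ and on the level. The two conclusions can hold together if and only if $p\ge2$ and the kernel satisfies an explicit local inequality. The length $(\ln n)^{p/2}$ is then forced on the critical levels.

Secondly, we allow all estimators. We give a necessary and sufficient condition for adaptation over the regular zone with a prescribed power of the logarithm. For $p>2$ it cannot be expressed through the singular values $|g_m|$. For example, start from $g_m=2^{-\delta j}$ on $O_j$ and lower $j$ of these values to $\sqrt j\,2^{-(\delta+1/2)j}$.

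- If the $j$ frequencies form a translated lacunary set, adaptation is free for every $p$.
- If they are consecutive and $p>2$, adaptation costs as much as dividing $n$ by $(\ln n)^{1-2/p}$.

Using the $\Lambda(p)$ sets of Bourgain (1989), we find all possible exponents of the logarithm as functions of $p$.

Logarithmic costs of adaptation are known for pointwise estimation (Lepski (1990), Brown and Low (1996)) and for exponentially ill-posed problems (Tsybakov (2000)). Our lower bounds start from the two-point argument of Lepski and of Brown and Low. Our upper bounds use Gaussian concentration in the manner of Chesneau (2006). For $p=2$, our condition involves the ratio of the largest variance to the total variance in an octave, a quantity used in upper bounds by Cavalier and Tsybakov (2002). To our knowledge, the characterizations below and the role of arithmetic are new.

Section 2 introduces the procedures and the conditions on the kernel. Section 3 treats block rules, and Section 4 treats arbitrary estimators. Section 5 applies the results to moment conditions and to the boxcar kernel. The proofs are in Section 6.

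## 2 Methodology

We write
$$\epsilon=n^{-1/2},\quad a=\delta+\tfrac12,\quad\alpha=\alpha(s)=\frac s{s+a},\quad\varphi_n(s,\gamma)=\Big(\frac{(\ln n)^\gamma}n\Big)^{\alpha p/2},\quad\varphi_n(s)=\varphi_n(s,0).$$
For $x\in\mathbb R^l$, $|x|_p=(l^{-1}\sum_k|x_k|^p)^{1/p}$ is the normalized $l_p$ norm. The positive constants $c,C$ do not depend on $n$ or on the level, and may change from line to line.

### 2.1 Wavelet basis and Besov spaces

We use the periodized Meyer basis $\{1\}\cup\{\psi_{j,k}:j\ge0,\ 0\le k<2^j\}$. The $m$-th Fourier coefficient of $\psi_{j,k}$ has squared modulus at most $2^{-j}$. It vanishes unless $2^j/3\le|m|\le2^{j+2}/3$, and its squared modulus is at least $2^{-j-1}$ on $O_j$.

Let $\beta_j=(\beta_{j,k})_k$ be the coefficients of $f$, and let $I_{j,k}=[k2^{-j},(k+1)2^{-j})$. For $1<p<\infty$ and $1\le\pi\le\infty$ we have (Meyer (1992))
$$\Big\|\sum_{j,k}\beta_{j,k}\psi_{j,k}\Big\|_p\asymp\Big\|\Big(\sum_{j,k}2^j\beta_{j,k}^21_{I_{j,k}}\Big)^{1/2}\Big\|_p,\qquad2^{j/2}|\beta_j|_\pi\le C\|f\|_\pi.\tag{2.1}$$
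The norm of $B^s_{\pi,r}$ is $|\int f|+\|(2^{j(s+1/2)}|\beta_j|_\pi)_j\|_{l_r}$, and $B^s_{\pi,r}(R)$ is its ball of radius $R$. By (2.1), a trigonometric polynomial $h$ of degree less than $2^j$ satisfies
$$\|h\|_{B^s_{\pi,1}}\le C2^{js}\|h\|_\pi.\tag{2.2}$$

### 2.2 Block thresholding procedures and maxisets

Let $U_{j,k}$ be the trigonometric polynomial such that $\int U_{j,k}\,(g\star h)=\int\psi_{j,k}h$ for all $h$. Then $\hat\beta_{j,k}=\int U_{j,k}\,dY$ is unbiased. By (1.2) its variance is of order $\sigma_j^2/n$, where $\sigma_j=2^{\delta j}$. Set
$$j_1=\lceil\tfrac p2\log_2\ln n\rceil,\qquad j_2=\Big\lfloor\frac{\log_2n}{2a}\Big\rfloor,\qquad J_s=\Big\lfloor\frac{\log_2n}{2s+2a}\Big\rfloor.$$

**Definition 2.1 (Block rules).** For each $n$ and each $j_1\le j<j_2$, choose a power of two $l_j\le2^j$ and a number $\lambda_j\ge0$. Cut level $j$ into consecutive blocks $B$ of length $l_j$. The associated *block rule* estimates $\beta_B$ by
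$$\hat\beta_B\,1\{|\hat\beta_B|_p\ge\lambda_j\sigma_j\epsilon\}.$$
It uses the unbiased estimates for the mean and for the levels $j<j_1$, and zero for the levels $j\ge j_2$.

With $\kappa$ a large constant, the three procedures of Chesneau (2006) are:

1. global thresholding $\hat f^g$: $l_j=2^j$ and $\lambda_j=\kappa$;
2. BlockShrink $\hat f^o$: $l_j=2^{j_1}\asymp(\ln n)^{p/2}$ and $\lambda_j=\kappa$;
3. hard thresholding $\hat f^h$: $l_j=1$ and $\lambda_j=\kappa\sqrt{\ln n}$.

Thresholding the levels below $j_1$ as well would change $\hat f^h$ by at most $\epsilon$ times a power of $\ln n$. This affects none of our results.

**Definition 2.2 (Maxisets).** $\mathcal M(\hat f,u_n)$ is the set of $f\in\mathbb L^p$ such that $\mathbb E_f\|\hat f-f\|_p^p=O(u_n)$ as $n\to\infty$.

### 2.3 Two conditions on the kernel

Define
$$W_p(j)=\sup\{\|h\|_p:\ h\text{ complex with spectrum in }O_j,\ \|g\star h\|_2\le1\},$$
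$$w_p(j,l)=\sigma_j^{-1}\sup\Big\{\Big(\sum_{0\le k<l}|\beta_{j,k}(h)|^p\Big)^{1/p}:\ h\text{ real},\ \|g\star h\|_2\le1\Big\}.$$
For $0\le\gamma\le1$, our global and local conditions are
$$\Lambda(p,\gamma):\quad W_p(j)=O\big(2^{aj}j^{(\gamma-1)/2}\big),\qquad\qquad L(p):\quad w_p\big(j,\lceil j^{p/2}\rceil\big)=O(1),$$
as $j\to\infty$. The Cauchy–Schwarz inequality gives $W_\infty(j)\le C2^{aj}$, so $\Lambda(p,1)$ always holds. Testing single exponentials gives
$$W_p(j)=\max_{m\in O_j}b_m\qquad\text{for }p\le2.\tag{2.3}$$

## 3 Maxiset results

**Theorem 3.1.** *Let $1<p<\infty$, assume (1.2), and take $\hat f^h$ with $\kappa$ large enough. There is a block rule $\hat f$ such that*
$$B^s_{p,\infty}\cup\mathcal M(\hat f^h,\varphi_n(s))\subseteq\mathcal M(\hat f,\varphi_n(s))\qquad\text{for all }s>0\tag{3.1}$$
*if and only if $p\ge2$ and $L(p)$ holds. In that case BlockShrink satisfies (3.1) for $\kappa$ large enough.*

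*Moreover, for every block rule satisfying (3.1) and every $s>0$, there is an integer $d$ such that $l_j\asymp(\ln n)^{p/2}$ and $\lambda_j\asymp1$ on the level $j=J_s-d$.*

In particular, a rule satisfying (3.1) whose parameters do not depend on $j$ has the parameters of BlockShrink, up to constants.

**Remark 3.1.** Section 5 of Chesneau (2006) asserts the concentration assumption also for $1<p<2$. It fails there for BlockShrink. Lemma 6.1(b),(c) below, applied on the level $j_2-1$, shows that the risk at $f=0$ is at least $c\exp(-C(\ln n)^{p/2})$. Chesneau (2007) takes blocks of length $\ln n$ when $p<2$. By Theorem 3.1, no choice of lengths and thresholds restores both conclusions, even under (1.3).

## 4 Minimax results over Besov balls

### 4.1 The price of adaptation

When the smoothness is known, the rate depends on the kernel only through $\delta$.

**Proposition 4.1.** *Under (1.2), for $1<p\le\pi<\infty$, $s>0$ and $1\le r\le\infty$, the minimax $\mathbb L^p$ risk over $B^s_{\pi,r}(R)$ is of order $\varphi_n(s)$.*

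**Theorem 4.1.** *Let $1<p<\infty$ and $0\le\gamma\le1$, and assume (1.2). The following are equivalent.*

1. *$\Lambda(p,\gamma)$ holds.*
2. *For $\kappa$ large enough, the block rule with $l_j=2^j$ and $\lambda_j=\kappa(\ln n)^{\gamma/2}$ has maximal risk $O(\varphi_n(s,\gamma))$ over every ball $B^s_{\pi,r}(R)$ with $s>0$ and $\pi\ge p$.*
3. *Some estimator $\hat f$ satisfies $B^s_{p,1}\subseteq\mathcal M(\hat f,\varphi_n(s,\gamma))$ for two distinct values of $s>0$.*

For $\gamma=0$ the rule in (2) is $\hat f^g$. The estimator in (3) is arbitrary, and no uniformity in $f$ is required of it.

**Definition 4.1.** The *price of adaptation* $\gamma_g(p)$ is the infimum of the $\gamma\in[0,1]$ for which the statements of Theorem 4.1 hold.

### 4.2 The role of arithmetic

A *rearrangement* of $g$ is a real kernel obtained by permuting the values $g_m$ inside each octave. It has the same singular values and still satisfies (1.2).

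**Theorem 4.2.** *Fix $\delta>1/2$.*

1. *There are kernels $g^{(q)}$, $2\le q\le\infty$, which satisfy (1.2), are rearrangements of one another, and have the following property. For $g^{(q)}$ and $1<p<\infty$, the statements of Theorem 4.1 hold if and only if*
$$\gamma\ge(1-q/p)_+.$$
2. *Let $\Gamma:(0,1)\to[0,1]$. There is a kernel satisfying (1.2) with $\gamma_g(p)=\Gamma(1/p)$ for all $1<p<\infty$ if and only if $\Gamma$ is convex and is constant on $[1/2,1)$. All such functions with the same value $\Gamma(1/2)$ are realized by rearrangements of a single kernel.*

The kernels $g^{(\infty)}$ and $g^{(2)}$ are the lacunary and consecutive examples of Section 1. The next result describes the best and the worst arrangement of an arbitrary sequence of singular values.

**Proposition 4.2.** *Assume (1.2), and let $2\le p<\infty$ and $0\le\gamma\le1$. Let $b^*_{j,1}\ge b^*_{j,2}\ge\cdots$ be the values of $b_m$ on $O_j$.*

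1. *Some rearrangement satisfies $\Lambda(p,\gamma)$ if and only if $b^*_{j,1}=O(2^{aj}j^{(\gamma-1)/2})$. In that case a uniformly random rearrangement does so almost surely.*
2. *Every rearrangement satisfies $\Lambda(p,\gamma)$ if and only if $\max_kk^{1/2-1/p}b^*_{j,k}=O(2^{aj}j^{(\gamma-1)/2})$.*

Outside the regular zone, arithmetic affects even the quadratic risk. Say that $\hat f$ has *property $(P_s)$* if, for some $\alpha'>\alpha(s)$, every trigonometric polynomial belongs to $\mathcal M(\hat f,n^{-\alpha'p/2})$. This holds whenever $\hat f$ attains $\varphi_n(s')$ up to logarithms on a Besov space of smoothness $s'>s$.

**Proposition 4.3.** *Let $p=2$ and $s_0>\delta+1/2$.*

1. *For $g^{(\infty)}$, one estimator has maximal risk $O(n^{-\alpha(s)})$ over every ball $B^s_{1,\infty}(R)$ with $s\ge s_0$.*
2. *For $g^{(2)}$ and $s\ge s_0$, if $\hat f$ has property $(P_s)$ and $B^s_{1,1}\subseteq\mathcal M(\hat f,u_n)$, then $u_n\ge cn^{-\alpha}(\ln n)^{1-\alpha}$ for large $n$.*

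## 5 Applications

### 5.1 Moment conditions on the kernel

Between (1.2) and (1.3) lie the conditions
$$\Big(2^{-j}\sum_{m\in O_j}b_m^\rho\Big)^{1/\rho}=O(2^{\delta j}),\qquad2\le\rho\le\infty.\tag{5.1}$$

**Proposition 5.1.** *Let $2\le p<\infty$.*

1. *Conditions (1.2) and (5.1) imply $\Lambda(p,0)$ if and only if $\rho>2$.*
2. *They imply $L(p)$ if and only if $1/\rho\le1/2-1/p$.*

Thus both conclusions of Chesneau (2006) survive when (1.3) is replaced by (1.2) and a moment of order $2p/(p-2)$. No smaller order is sufficient.

### 5.2 Boxcar deconvolution

Let $g=\tau^{-1}1_{[-\tau/2,\tau/2]}$, where $\tau\in(0,1)$ is badly approximable. This means that $\langle m\tau\rangle\ge c/m$ for all $m\ge1$, where $\langle\cdot\rangle$ is the distance to $\mathbb Z$. Johnstone and Raimondo (2004) identified the degree of ill-posedness $3/2$ for this kernel.

**Proposition 5.2.** *This kernel satisfies (1.2) with $\delta=3/2$. Let $1<p<\infty$, $p\le\pi\le\infty$ and $s>0$. If $\hat f$ has property $(P_s)$ and $B^s_{\pi,1}\subseteq\mathcal M(\hat f,u_n)$, then for large $n$*
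$$u_n\ge c\,(\ln n/n)^{sp/(2s+4)}.$$

Hence the logarithm in the regular-zone bound of Johnstone et al. (2004) cannot be reduced by any adaptive procedure.

## 6 Appendix: proofs of Theorems and Propositions

### Preliminary lemmas

Put $\theta_{j,k}=\beta_{j,k}/\sigma_j$ and $y_{j,k}=\hat\beta_{j,k}/\sigma_j=\theta_{j,k}+\epsilon z_{j,k}$. Each $z_j$ is a centered Gaussian vector, stationary modulo $2^j$, with variances of order one. Let $e$ be the error made by an estimator on $\theta$. By (2.1), level $j$ of $\hat f-f$ has $\mathbb L^p$ norm of order $2^{aj}|e_j|_p$, and
$$\|\hat f-f\|_p\ge c2^{aj}|e_j|_p.\tag{6.1}$$

**Lemma 6.1.** *Let $B$ be a block of length $l$ on a level $j\ge2$, and let $w=w_p(j,l)$.*

- (a) $\mathbb E|z_B|_p^p\ge c$ *and* $\mathbb E|z_B|_p^{2p}\le C$.
- (b) $\mathbb P(|z_B|_p\ge u)\ge c\exp(-u^2l^{2/p}/w^2)$ *for $u\ge0$, and* $\mathbb P(|z_B|_p\ge u)\le\exp(-u^2l^{2/p}/(8w^2))$ *for $u\ge C$.*
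- (c) $w\ge c\max(1,l^{1/p-1/2})$, *and* $w^p\le\lceil l/l'\rceil\,w_p(j,l')^p$ *for $1\le l'\le2^j$.*
- (d) $2^{-j/p}w_p(j,2^j)\le C2^{-aj}\max_{|i-j|\le1}W_p(i)$.

*Proof.* Part (a) follows from Gaussian moments and Jensen's inequality.

Let $p'$ be conjugate to $p$. The standard deviation of $\sum_{k<l}x_kz_{j,k}$ is
$$\sigma_j^{-1}\Big\|\sum_kx_kU_{j,k}\Big\|_2=\sigma_j^{-1}\sup_{\|g\star h\|_2\le1}\sum_kx_k\beta_{j,k}(h).$$
Its maximum over $\sum|x_k|^{p'}\le1$ is therefore $w$. Thus $|z_B|_p$ is the supremum of a centered Gaussian process whose largest standard deviation is $v=l^{-1/p}w$. One variable of this process gives the lower bound in (b). The inequality of Cirel'son et al. (1976) states that the supremum exceeds its mean by $x$ with probability at most $\exp(-x^2/(2v^2))$. With (a), this gives the upper bound.

For (c), take for $x$ a coordinate vector. Then take $x_k=\pm l^{-1/p'}$ and average the variance over the signs. The last inequality of (c) follows by covering $B$ with windows of length $l'$ and translating $h$.

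For (d), note that $\beta_j(h)$ depends only on the frequencies in $\pm O_i$ with $|i-j|\le1$. Apply the second part of (2.1) to the six corresponding pieces of $h$. ∎

**Lemma 6.2.** *Suppose that a block rule satisfies*
$$\mathbb P(|z_B|_p>\lambda_j/2)\le2^{-2p(\delta+1)j},\qquad j_1\le j<j_2.\tag{6.2}$$
*Let $D_j^p$ be the average of $\min(|\theta_B|_p,2\lambda_j\epsilon)^p$ over the blocks of level $j$. Then*
$$\big(\mathbb E_f\|\hat f-f\|_p^p\big)^{1/p}\le C\epsilon2^{aj_1}+C\sum_{j_1\le j<j_2}2^{aj}D_j+C\sum_{j\ge j_2}2^{aj}|\theta_j|_p.$$
*If $\lambda_j=\kappa(\ln n)^{\gamma/2}$, its maximal risk over $B^s_{p,\infty}(R)$ is $O(\varphi_n(s,\gamma))$.*

*Proof.* We always have $|e_B|_p\le\epsilon(\lambda_j+|z_B|_p)$. If $B$ is discarded, then $|e_B|_p=|\theta_B|_p$. If $B$ is kept and $|z_B|_p\le\lambda_j/2$, then $|e_B|_p\le\lambda_j\epsilon/2\le|\theta_B|_p$. Hence
$$|e_B|_p\le\min(|\theta_B|_p,2\lambda_j\epsilon)+3\epsilon|z_B|_p1\{|z_B|_p>\lambda_j/2\}.$$
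By Cauchy–Schwarz, Lemma 6.1(a) and (6.2), the last term has $L^p(\mathbb P)$ norm at most $C\epsilon2^{-(\delta+1)j}$. These remainders contribute $C\epsilon\sum_j2^{-j/2}$ in total. Minkowski's inequality gives the first claim.

On $B^s_{p,\infty}(R)$ we have $2^{aj}|\theta_j|_p\le R2^{-js}$. The second claim follows from $\sum_j\min(2^{-js},\lambda\epsilon2^{aj})\le C(\lambda\epsilon)^\alpha$ and $2^{-j_2s}\le C\epsilon^\alpha$. ∎

Hard thresholding satisfies (6.2) for large $\kappa$, since $j_2\le C\ln n$.

The next lemma combines the two-point argument of Brown and Low (1996) with Baire's theorem.

**Lemma 6.3.** *Let $s>(1/\pi-1/p)_+$ and $u_n\ge\varphi_n(s)$. Suppose that $\hat f$ has property $(P_s)$ and that $B^s_{\pi,1}\subseteq\mathcal M(\hat f,u_n)$. Then for all large $n$ and all real $h$,*
$$\|h\|_{B^s_{\pi,1}}\le1\quad\text{and}\quad\|g\star h\|_2^2\le\frac{\ln n}n\qquad\text{imply}\qquad\|h\|_p^p\le Cu_n.$$

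*Proof.* The Banach space $B^s_{\pi,1}$ embeds in $\mathbb L^p$, and trigonometric polynomials are dense in it. For fixed $n$, the map $f\mapsto\mathbb P_f$ is continuous in total variation. The risk is therefore lower semicontinuous, being a supremum of continuous truncated risks. So the sets
$$F_K=\{f:\ \mathbb E_f\|\hat f-f\|_p^p\le Ku_n\text{ for all }n\ge K\},\qquad K=1,2,\dots,$$
are closed, and they cover the space. One of them contains a closed ball of radius $\zeta>0$ around a trigonometric polynomial $f_0$. Put $\eta=(\alpha'-\alpha)p/2$ and decrease $\zeta$ so that $\zeta^2\le\eta/2$.

Suppose that $h$ satisfies both constraints and that $\|\zeta h/2\|_p^p\ge2Ku_n$. Let $A=\{\|\hat f-f_0\|_p\ge\|\zeta h/2\|_p\}$. Markov's inequality gives $\mathbb P_{f_0+\zeta h}(A)\ge1/2$. Applying Cauchy–Schwarz to the likelihood ratio,
$$\tfrac14\le\mathbb P_{f_0}(A)\exp\big(n\zeta^2\|g\star h\|_2^2\big)\le\mathbb P_{f_0}(A)\,n^{\eta/2}.$$
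The risk at $f_0$ is then at least $\frac12n^{-\eta/2}\varphi_n(s)$. By $(P_s)$ it is $O(n^{-\eta}\varphi_n(s))$, a contradiction for large $n$. ∎

For a finite set $E\subset\mathbb Z$ and $p\ge2$, let $K_p(E)$ be the largest ratio $\|h\|_p/\|h\|_2$ among polynomials with spectrum in $E$. It is translation invariant, monotone and subadditive in $E$. We use two known facts.

- The $j$-element sets $P_j=\{0\}\cup\{2^i:0\le i\le j-2\}$ satisfy $\sup_jK_p(P_j)<\infty$ for every $p<\infty$ (Zygmund (1959), Chapter V).
- For $2<q<\infty$ there is $C_q$ such that every interval $\{1,\dots,N\}$ contains a set $S$ with $|S|\ge N^{2/q}$ and $K_q(S)\le C_q$ (Bourgain (1989), Theorem 1). For $q=2$ this is trivial.

**Lemma 6.4.** *For $2\le q<\infty$ and $k\ge1$ there is a $k$-element set $S(k,q)\subseteq\{1,\dots,\lceil k^{q/2}\rceil\}$ such that, for all $p\ge2$,*
$$\tfrac15k^{(1-q/p)_+/2}\le K_p(S(k,q))\le C_q\,k^{(1-q/p)_+/2}.$$

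*Proof.* Take $k$ elements of Bourgain's set for $N=\lceil k^{q/2}\rceil$. The case $p\le q$ is clear. For $p>q$, the upper bound follows from $\|h\|_p\le\|h\|_q^{q/p}\|h\|_\infty^{1-q/p}$ and $\|h\|_\infty\le\sqrt k\|h\|_2$. For the lower bound, $h(x)=\sum_{m\in S}e^{2\pi imx}$ has real part at least $k/2$ on $|x|\le1/(6N)$. Hence $\|h\|_p\ge(k/2)(6k^{q/2})^{-1/p}$, while $\|h\|_2=\sqrt k$. ∎

### Proof of Theorem 3.1

Write $t=\sqrt{\ln n}$.

**Necessity.** Assume (3.1) and fix $s$. We work on the level $j=J_s-d$, where $d$ is chosen in Step 1. For fixed $d$, we have $2^{aj}\epsilon\asymp\epsilon^\alpha$.

*Step 1: the threshold is bounded.* The function with $\theta_{i,k}=2^{-i(s+a)}$ for all $i,k$ belongs to $B^s_{p,\infty}$. On level $j$ its coefficients equal $x\epsilon$, where $x\asymp2^{d(s+a)}$ uniformly in $d$.

Suppose that $d$ is large and $\lambda_j\ge2x$. By Lemma 6.1(a), each block is discarded with probability at least $1/2$. By (6.1), the risk is then at least $c2^{dsp}\epsilon^{\alpha p}$, with $c$ independent of $d$. For a large enough fixed $d$, (3.1) excludes this for all large $n$. Hence $\lambda_j\le C$.

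*Step 2: the blocks are long.* Zero belongs to every Besov space. By (3.1) with a larger smoothness and by (6.1), there is $\eta>0$ such that
$$\mathbb E\big[|z_B|_p^p1\{|z_B|_p\ge\lambda_j\}\big]\le Cn^{-\eta}.$$
Lemma 6.1(a) gives $\lambda_j\ge c$, and therefore $\mathbb P(|z_B|_p\ge\lambda_j)\le Cn^{-\eta}$. Lemma 6.1(b) and Step 1 yield
$$t\,w_p(j,l_j)\le Cl_j^{1/p}.\tag{6.3}$$

*Step 3: the blocks are short.* We show that $l_j^{1/p}\le Ct$. Choose
$$\alpha<\alpha'<\min\Big(1,\ \alpha+\frac1{p(s+a)}\Big).$$
If the claim fails, then $\mu=\min(\ln n,\,l_j^{1/p}/t)$ tends to infinity along a sequence $(n_i)$. We thin this sequence so that all $n_i$ are large, the corresponding levels are distinct, and $\sum_i\mu_i^{-\alpha'/2}<\infty$. The index $i$ is omitted from $n,\epsilon,t,j,\mu$.

Let $\Delta$ be a power of two between $(\mu t)^p/2$ and $(\mu t)^p$. It divides $l_j$. Let $f_i$ have $\theta_{j,k}=\mu t\epsilon$ for $k=0,\Delta,\dots,(N-1)\Delta$, and no other nonzero coefficient. Then
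$$\|f_i\|_p\asymp\epsilon^\alpha\mu t\,(N2^{-j})^{1/p}.$$
This is $o(\epsilon^{\alpha'})$ for $N=1$ and of order $\epsilon^\alpha$ for $N=2^j/\Delta$. We can thus choose $N$ so that $\|f_i\|_p\asymp\mu^{\alpha'/2}\epsilon^{\alpha'}$. Put $f=\sum_if_i\in\mathbb L^p$.

At sample size $n_i$, every block of level $j$ has $|\theta_B|_p\le2\epsilon$. Whether it is kept or discarded,
$$|e_B|_p\ge|\theta_B|_p\min(1,|z_B|_p/2).$$
By Lemma 6.1(a) and the Paley–Zygmund inequality, the risk is at least $c\|f_i\|_p^p$. Hence $f\notin\mathcal M(\hat f,n^{-\alpha'p/2})$.

Now apply Lemma 6.2 to $\hat f^h$ at any large sample size $n'$, with associated $\epsilon',t'$. Put $u=\epsilon'/(\mu\epsilon)$. We claim that $f_i$ contributes at most $Cu^{\alpha'}\|f_i\|_p$ to the bound. This is clear if $u\ge1$. If $u<1$, then $n'>n/\mu^2$, so $j<j_2(n')$. Also $t'^2\le t^2+2\ln(1/u)$. The contribution is then at most
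$$C\|f_i\|_p\,u\,t'/t\le C\|f_i\|_p\,u\sqrt{1+2\ln(1/u)}\le Cu^{\alpha'}\|f_i\|_p.$$
Since $u^{\alpha'}\|f_i\|_p\asymp\mu_i^{-\alpha'/2}\epsilon'^{\alpha'}$, summing over $i$ gives $f\in\mathcal M(\hat f^h,n^{-\alpha'p/2})$. This contradicts (3.1).

*Step 4: conclusion.* Step 3, (6.3) and Lemma 6.1(c) give $l_j^{1/p}\asymp t$ and $w_p(j,l_j)\le C$. As $l_j\to\infty$, the bound $w_p(j,l_j)\ge cl_j^{1/p-1/2}$ forces $p\ge2$. The level $j=J_s-d$ takes every large value, and $l_j\asymp j^{p/2}$. The last part of Lemma 6.1(c) gives $L(p)$.

**Sufficiency.** Let $p\ge2$, assume $L(p)$, and put $l=2^{j_1}$. Lemma 6.1(c) gives $l^{-1/p}w_p(j,l)\le Cj^{-1/2}$ for $j_1\le j<j_2$. By Lemma 6.1(b), BlockShrink satisfies (6.2) for large $\kappa$. Lemma 6.2 gives the inclusion of $B^s_{p,\infty}$.

For the other inclusion we follow Chesneau (2006), with (6.2) in place of his stronger tail assumption. Let
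$$\mathcal N(x)=\Big\|\Big(\sum_{j,k}2^{2aj}x_{j,k}^21_{I_{j,k}}\Big)^{1/2}\Big\|_p.$$
Since $p\ge2$ and the weights grow geometrically,
$$\sum_{j,k}2^{(ap-1)j}|x_{j,k}|^p\le\mathcal N(x)^p,\qquad\mathcal N(1_A)^p\le C\sum_{(j,k)\in A}2^{(ap-1)j}.\tag{6.4}$$

Let $f\in\mathcal M(\hat f^h,\varphi_n(s))$ and $H(u)=\mathcal N(\theta1\{|\theta|\le u\})$. Hard thresholding discards all levels $j\ge j_2$. With probability at least $1/2$, it discards any given coefficient with $j\ge j_1$ and $|\theta_{j,k}|\le t\epsilon$. By (2.1) and Jensen's inequality,
$$\mathcal N(\theta1\{j\ge j_2\})+H(t\epsilon)\le C\epsilon^\alpha.$$
As $H$ is monotone and bounded, $H(u)\le C(u^2/\ln(3+1/u))^{\alpha/2}$ for all $u>0$. Separating the cases $x\le n^{1/4}$ and $x>n^{1/4}$, we obtain $H(xt\epsilon)\le Cx^{(1+\alpha)/2}\epsilon^\alpha$ for $x\ge1$.

Let $V(x)$ be the $\mathcal N$-norm of the restriction of $\theta$ to the blocks with $|\theta_B|_p\le x\epsilon$. Their entries are at most $Cxt\epsilon$ in modulus, so $V(x)\le Cx^{(1+\alpha)/2}\epsilon^\alpha$.

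The blocks with $|z_B|_p>\kappa/2$ contribute $O(\epsilon)$, as in Lemma 6.2. On the other blocks,
$$|e_{j,k}|\le|\theta_{j,k}|1\{|\theta_B|_p\le2\kappa\epsilon\}+\epsilon|z_{j,k}|1_A(j,k),$$
where $A$ is the union of the blocks with $|\theta_B|_p\ge\epsilon$. The first term has norm at most $V(2\kappa)$. For the second, Minkowski's inequality in $L^{p/2}(\mathbb P)$ and (6.4) give
$$\epsilon^p\,\mathbb E\mathcal N(z1_A)^p\le C\epsilon^p\mathcal N(1_A)^p\le C\sum_{i\ge0}2^{-ip}V(2^{i+1})^p\le C\epsilon^{\alpha p}.$$
Hence $f\in\mathcal M(\hat f^o,\varphi_n(s))$. ∎

### Proof of Proposition 4.1

Keeping the levels below $J_s$ gives an error of order $\epsilon2^{aJ_s}+2^{-sJ_s}\asymp\epsilon^\alpha$.

For the lower bound, take independent standard normal variables $\xi_m$ and set
$$G(x)=\sum_{m\in O_j}\xi_mb_m\sqrt2\cos(2\pi mx),\qquad v^2=\sum_{m\in O_j}b_m^2\asymp2^{2aj}.$$
The variance of $G(x)$ is at most $2v^2$ and has integral $v^2$. Hence $\mathbb E\|G\|_1\ge cv$, $\mathbb E\|G\|_1^2\le v^2$ and $\mathbb E\|G\|_\pi\le Cv$.

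Under the prior $f=\epsilon G$, the data amount to observing each $\xi_m$ in independent standard normal noise. The centered posterior is therefore the law of $\epsilon G/\sqrt2$. By its symmetry and the Paley–Zygmund inequality, every estimator satisfies $\|\hat f-f\|_p\ge c\epsilon v$ with joint probability at least some $c_0>0$.

Take $j=J_s-d$ with $d$ large and fixed. By (2.2) and Markov's inequality, $f\notin B^s_{\pi,r}(R)$ with probability at most $c_0/2$. Since $\epsilon v\asymp\epsilon^\alpha$, the result follows. ∎

### Proof of Theorem 4.1

*(1) implies (2).* Lemma 6.1(d) gives $2^{-j/p}w_p(j,2^j)\le Cj^{(\gamma-1)/2}$. For $j_1\le j<j_2$, Lemma 6.1(b) then gives
$$\mathbb P(|z_j|_p>\lambda_j/2)\le\exp\big(-c\kappa^2(\ln n)^\gamma j^{1-\gamma}\big)\le\exp(-c\kappa^2j).$$
So (6.2) holds for large $\kappa$. Apply Lemma 6.2 and the inclusion $B^s_{\pi,r}(R)\subseteq B^s_{p,\infty}(R)$.

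*(2) implies (3).* This is immediate.

*(3) implies (1).* Let $s$ be the smaller of the two values. Then $\hat f$ has property $(P_s)$, and Lemma 6.3 applies with $\pi=p$ and $u_n=\varphi_n(s,\gamma)$. Call its constant $C_1$.

Take the real or imaginary part of an extremal polynomial for $W_p(j)$ and rescale it. This gives a real $h$ of degree less than $2^j$ with
$$\|h\|_p=c_12^{-js},\qquad\|g\star h\|_2\le2\|h\|_p/W_p(j).$$
For small $c_1$, (2.2) gives $\|h\|_{B^s_{p,1}}\le1$.

For large $j$, let $n\ge3$ be the first integer with $C_1\varphi_n(s,\gamma)<\|h\|_p^p$. Then $(\ln n)^\gamma/n\asymp2^{-2j(s+a)}$ and $\ln n\asymp j$. By Lemma 6.3,
$$\|g\star h\|_2>\sqrt{\ln n/n}\ge c\,j^{(1-\gamma)/2}2^{-j(s+a)}.$$
Therefore $W_p(j)\le C2^{aj}j^{(\gamma-1)/2}$. ∎

### Proof of Theorem 4.2

*Necessity in (2).* By (2.3), $\gamma_g$ is constant on $(1,2]$. If $1/p=(1-u)/p_0+u/p_1$, Hölder's inequality gives $W_p(j)\le W_{p_0}(j)^{1-u}W_{p_1}(j)^u$. Hence $\gamma_g$ is a convex function of $1/p$.

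*The kernels.* Fix $\gamma_0\in[0,1]$ and put $M_j=\lceil j^{1-\gamma_0}\rceil\le j$. Given sets $E_j\subseteq O_j$ with $M_j$ elements, define $g_0=1$ and
$$g_m=g_{-m}=\begin{cases}M_j^{1/2}\,2^{-aj},&m\in E_j,\\ 2^{-\delta j},&m\in O_j\setminus E_j.\end{cases}$$
This kernel is in $\mathbb L^2$ and satisfies (1.2). Different choices of $(E_j)$ give rearrangements of one another. By (2.3), it suffices to consider $p\ge2$.

Suppose that $h$ has spectrum in $O_j\setminus E_j$ and $\|g\star h\|_2\le1$. Then $\|h\|_2\le2^{\delta j}$ and $\|h\|_\infty\le2^{aj}$, so $\|h\|_p\le2^{(a-1/p)j}$. Consequently
$$M_j^{-1/2}K_p(E_j)\le2^{-aj}W_p(j)\le M_j^{-1/2}K_p(E_j)+2^{-j/p},$$
and therefore
$$\Lambda(p,\gamma)\iff K_p(E_j)=O\big(j^{(\gamma-\gamma_0)/2}\big).\tag{6.5}$$
Only large $j$ matter, so the first few sets $E_j$ may be chosen arbitrarily.

*Part (1).* Take $\gamma_0=0$. Put $E_j=2^{j-1}+S(j,q)$ if $q<\infty$, and $E_j=2^{j-1}+P_j$ if $q=\infty$. Then $K_p(E_j)\asymp j^{(1-q/p)_+/2}$, and (6.5) gives the claim.

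*Sufficiency in (2).* Put $\gamma_0=\Gamma(1/2)$ and $F=\Gamma-\gamma_0$. By convexity, $0\le F\le1-\gamma_0$. If $F\equiv0$, take $E_j\subseteq2^{j-1}+P_j$.

Otherwise, choose a supporting line of $F$ at each rational point where $F>0$. Since $F(1/2)=0$ and $F\le1-\gamma_0$, these lines have the form
$$x\mapsto c_i(1-q_ix),\qquad0<c_i\le1-\gamma_0,\quad2\le q_i<\infty.$$
We have $F(x)=\sup_ic_i(1-q_ix)_+$ on $(0,1)$, because both sides are continuous and agree at the rationals.

Choose a sequence $i(j)$ that takes every value infinitely often and satisfies, for large $j$,
$$C_{q_{i(j)}}\le\ln j,\qquad\lceil j^{q_{i(j)}/2}\rceil<2^{j-1}.$$
This is possible because each fixed index meets both constraints for all large $j$. With $i=i(j)$, complete $S(\lceil j^{c_i}\rceil,q_i)$ to a set of $M_j$ elements by adding points of $P_j$. Translate this set by $2^{j-1}$ to obtain $E_j$.

By Lemma 6.4, $K_p(E_j)\le C(\ln j)\,j^{F(1/p)/2}$ for all large $j$. For each $i$, we also have $K_p(E_j)\ge\frac15j^{c_i(1-q_i/p)_+/2}$ for infinitely many $j$. By (6.5),
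$$\gamma_g(p)=\gamma_0+F(1/p)=\Gamma(1/p).\qquad∎$$

### Proof of Proposition 4.2

*Part (1).* Necessity follows from $W_p(j)\ge b^*_{j,1}$.

For sufficiency, fix an integer $k\ge p/2$ and put $M=\lceil2^{j/(4k)}\rceil$. Let $E$ be the set of random positions of the $M$ largest values in $O_j$. A nontrivial equality between two sums of $k$ elements of $E$ determines one position from the others. The probability that such an equality occurs is thus at most $M^{2k}/(2^{j-1}-M)\le C2^{-j/2}$.

By Borel–Cantelli, almost surely there is no such equality for large $j$. Expanding $\|h^k\|_2^2$, as in Rudin (1960), then gives $K_{2k}(E)^{2k}\le k!$.

Outside $E$, (1.2) gives $b_m\le C2^{aj}M^{-1/2}$. If $h$ has spectrum in $O_j\setminus E$ and $\|g\star h\|_2\le1$, then $\|h\|_2\le C2^{aj}M^{-1/2}$ and $\|h\|_\infty\le C2^{aj}$. Therefore
$$W_p(j)\le Cb^*_{j,1}+C2^{aj}M^{-1/p},$$
which proves the claim.

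*Part (2).* Put $D=\max_kk^{1/2-1/p}b^*_{j,k}$. For the decreasing arrangement, let $h$ be the sum of the first $k$ exponentials of $O_j$. Then $\|h\|_p\ge ck^{1-1/p}$ and $\|g\star h\|_2\le\sqrt k/b^*_{j,k}$, so $W_p(j)\ge cD$.

For an arbitrary arrangement we use Paley's inequality (Zygmund (1959), Chapter XII). It states that $\|h\|_p^p\le C\sum_kk^{p-2}(h_k^*)^p$ for $p\ge2$, where $(h_k^*)$ lists the moduli of the Fourier coefficients in decreasing order. Write $h_m=b_mx_m$ with $\sum|x_m|^2\le1$. Then $h^*_{2k}\le h^*_{2k-1}\le b^*_{j,k}x^*_k$ and $k(x_k^*)^2\le1$. Hence
$$\|h\|_p^p\le CD^p\sum_kk^{p/2-1}(x_k^*)^p\le CD^p,$$
so $W_p(j)\le CD$. ∎

### Proof of Proposition 4.3

*Part (1).* Since $\alpha(s_0)>1/2$, we can choose $Q>2$ with $\vartheta=Q/(2Q-2)<\alpha(s_0)$. We use the unbiased estimates for the mean and for levels 0 and 1. On each level $j\ge2$ we use soft thresholding, tuned by a discrepancy principle in the spirit of Morozov (1966).

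If $|y_j|_Q\le\kappa\epsilon$, put $\hat\theta_j=0$. Otherwise choose $T$ so that the vector $(\min(|y_{j,k}|,T))_k$ has norm $|\cdot|_Q$ equal to $\kappa\epsilon$, and put
$$\hat\theta_{j,k}=\operatorname{sign}(y_{j,k})\,(|y_{j,k}|-T)_+.$$
In both cases $|e_j|_Q\le\epsilon(\kappa+|z_j|_Q)$.

The kernel $g^{(\infty)}$ satisfies $\Lambda(Q,0)$, so $\mathbb P(|z_j|_Q>\kappa/2)\le\exp(-c\kappa^2j)$ by Lemma 6.1. As in Lemma 6.2, these events contribute $O(\epsilon)$ to the root of the risk when $\kappa$ is large.

Suppose now that $|z_j|_Q\le\kappa/2$. In the second case, the vector $\bar\theta=(\min(|\theta_{j,k}|,T))_k$ satisfies $|\bar\theta|_Q\ge\kappa\epsilon/2\ge\epsilon|z_j|_Q$. Since $(x-T)_+\le T^{1-Q}x^Q$,
$$|\hat\theta_j|_1\le|\theta_j|_1+T^{1-Q}|\epsilon z_j|_Q^Q\le|\theta_j|_1+T^{1-Q}|\bar\theta|_Q^Q\le2|\theta_j|_1.$$
Thus $|e_j|_1\le3|\theta_j|_1\le3R2^{-j(s+a)}$ in both cases. Hölder's inequality gives
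$$|e_j|_2\le C\min\big(\epsilon,\ \epsilon^\vartheta2^{-j(s+a)(1-\vartheta)}\big).$$
Since $(s+a)(1-\vartheta)>a$, the sum of these bounds with weights $2^{aj}$ is $O(\epsilon^\alpha)$. This also shows that the series defining the estimator converges.

*Part (2).* For $g^{(2)}$ and large $j$, the set $E_j$ is an interval of $j$ integers. Modulate a Fejér kernel of degree $\lfloor(j-1)/2\rfloor$ by a cosine so that its spectrum lies in $\pm E_j$, and multiply it by $c2^{-js}$. The resulting $h$ satisfies
$$\|h\|_1\le c2^{-js},\qquad\|h\|_2^2\asymp j2^{-2js},\qquad\|g\star h\|_2^2=j2^{-2aj}\|h\|_2^2.$$
Choose $2^{2j(s+a)}\asymp n\ln n$ and $c$ small. Lemma 6.3 applies to $\max(u_n,n^{-\alpha})$ and bounds it below by $c(\ln n)(n\ln n)^{-\alpha}$. This exceeds $n^{-\alpha}$ for large $n$, so the bound holds for $u_n$. ∎

### Proof of Proposition 5.1

Let $\rho>2$ and $1/p_1=1/2-1/\rho$. The Hausdorff–Young and Hölder inequalities give
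$$W_{p_1}(j)\le\Big(\sum_{m\in O_j}b_m^\rho\Big)^{1/\rho}\le C2^{(a-1/p_1)j}.$$
Interpolating with $W_\infty(j)\le C2^{aj}$, we get $W_p(j)\le C2^{(a-1/\max(p,p_1))j}$. This implies $\Lambda(p,0)$. If $p\ge p_1$, Lemma 6.1(d) gives $w_p(j,2^j)\le C$, and hence $L(p)$.

For $\rho=2$, Theorem 4.2 with $\Gamma\equiv1$ gives a kernel for which $\Lambda(p,0)$ fails.

Finally, let $1/\rho>1/2-1/p$ and $l=\lceil j^{p/2}\rceil$. Take $b_m=2^{\delta j}l^{1/\rho}$ on the first $\lceil2^j/(6l)\rceil$ frequencies of $O_j$, and $b_m=2^{\delta j}$ on the others. Then (1.2) and (5.1) hold. At each of the first frequencies, $|\sum_{k<l}(-1)^ke^{2\pi ikm2^{-j}}|\ge l/2$. Parseval's identity gives
$$\operatorname{Var}\Big(\sum_{k<l}(-1)^kz_{j,k}\Big)\ge c\,2^{-j}\cdot\frac{2^j}l\cdot l^{2/\rho}\cdot l^2=c\,l^{1+2/\rho}.$$
Hence $w_p(j,l)^2\ge cl^{2/p+2/\rho-1}\to\infty$, and $L(p)$ fails. ∎

### Proof of Proposition 5.2

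We have $b_m\asymp m/\langle m\tau\rangle$. The points $m\tau$, $0\le m\le2^j$, are $c2^{-j}$-separated modulo 1. Therefore $\sum_{m\in O_j}b_m^2\le C2^{4j}$.

Dirichlet's theorem gives $1\le m_0\le2^{j-1}$ with $\langle m_0\tau\rangle\le2^{1-j}$. Bad approximability forces $m_0\ge c2^j$. Some multiple $m=km_0$ lies in $O_j$, and then $k\le C$ and $b_m\ge c2^{2j}$. This proves (1.2) with $\delta=3/2$.

Take $h(x)=c2^{-js}\cos(2\pi mx)$, with $2^{j(s+2)}\asymp\sqrt{n/\ln n}$ and $c$ small. It satisfies both constraints of Lemma 6.3, and $\|h\|_p^p\asymp(\ln n/n)^{sp/(2s+4)}$. Applying the lemma to $\max(u_n,\varphi_n(s))$ completes the proof. ∎
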